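# What Shorter Options Are Worth: Value as a Function of Termination

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a set of options, the best achievable value can only improve as the options terminate more often. We ask what else is true of this dependence: which functions of the termination probability $\beta$ are optimal values of a finite MDP with options? We answer this completely, for every discount factor $\gamma$. The values of fixed policies are the rational functions with no poles inside the ellipse $|\beta|+|1-\beta|=1/\gamma$, subject to an arithmetic condition on the ellipse itself. An optimal value is an increasing maximum of such functions, but not every increasing maximum occurs. Two further conditions are needed. Both constrain how a piece of the maximum continues beyond the range where it is optimal, and together they are sufficient. We also show that about $(1-\gamma)^{-1/2}$ target terminations are enough, and are needed, to evaluate a policy at all terminations at once.

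## 1 Introduction

Long options make learning efficient, while short ones leave the agent free to correct its course. Harutyunyan et al. (2018) separate these effects with Q($\beta$), which learns the solution for a *target* termination $\beta$ from options that terminate differently. The target then becomes a free parameter, and an option set no longer has one value, but a whole curve of them. Their Theorem 3 says that this curve is nondecreasing. Their experiments sample it at a few scalar values of $\beta$, and they propose learning many of its points in parallel.

What can this curve look like? One might hope for diminishing returns in $\beta$, or suspect that nothing holds beyond monotonicity. Neither is right. The curve can approximate any nondecreasing continuous shape, and yet it can never equal $(2\beta-1)^3$ or $\max\{\beta-\beta^2,\,2\beta^2\}$.

We give necessary and sufficient conditions for a function to be such a curve. For the discount factor, the corresponding problem was solved by Lehrer, Solan and Solan (2016). There, each rational piece can be realized by a Markov chain without decisions, so any maximum of pieces occurs. This is not possible for $\beta$. Termination acts on the value only through decisions, and the agent can undo any termination by selecting the same option again. An environment that realizes one piece on one interval thus lets the agent do something else on another, and our main task is to control how much it gains there.

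We first derive the identity that constrains the curve, and then introduce a device that lets the environment read terminations as coin flips. With these we characterize policy evaluation and control, and count the terminations that need to be learnt. Complete proofs are in the appendix.

## 2 Framework and notation

Fix $\gamma\in(0,1)$. We consider finite MDPs with real rewards, a start state $s_0$, and a finite set of options. Option $o$ has a stationary policy $\pi^o$, may start anywhere, and terminates after each step with probability $\beta\in[0,1]$. A policy over options $\mu$ then selects the next option. Write $p^o_{ss'}$ and $r(s,o)$ for the one-step dynamics and expected reward of $\pi^o$, and let $r_{\max}$ bound $|r|$. Continuation and termination correspond to the stochastic matrices

$$(\mathcal P^\iota q)(s,o)=\sum_{s'}p^o_{ss'}\,q(s',o),\qquad (\mathcal P^\mu q)(s,o)=\sum_{s'}p^o_{ss'}\,\mathbb E_\mu q(s',\cdot).$$

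The fixed point of Q($\beta$) is the value of $\mu$ under termination $\beta$:

$$q^\mu_\beta=\big(I-\gamma(1-\beta)\mathcal P^\iota-\gamma\beta\,\mathcal P^\mu\big)^{-1}r.\tag{1}$$

We call $f_\mu(\beta)=\mathbb E_\mu q^\mu_\beta(s_0,\cdot)$ an **evaluation curve**, and $V(\beta)=\max_\mu f_\mu(\beta)$ a **control curve**. For each $\beta$, the maximum is attained by a deterministic $\mu$, and no history-dependent selection rule does better (Puterman 1994).

For a function $f$ on $[0,1]$ we write

$$D_f(x,y)=\frac{f(x)-f(y)}{x-y},\qquad D_f(y,y)=f'(y),\qquad \bar f(y)=\max_{x\le y}f(x).$$

*Analytic* means real analytic on a neighborhood of the closed interval in question. A *piecewise analytic* function is continuous and has finitely many such pieces. The Bernstein basis is $b_{N,k}(\beta)=\binom Nk\beta^k(1-\beta)^{N-k}$.

## 3 Moving the termination

Fix $\mu$. Let $O_t$ be the option in force at time $t$, and let $\Pr_x$ refer to termination probability $x$. Define the discounted frequency of arriving in $s$ under $o$, and the advantage of terminating there:

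$$d_x(s,o)=\sum_{t\ge1}\gamma^t\Pr\nolimits_x(S_t=s,\,O_{t-1}=o),\qquad \Delta_y(s,o)=\mathbb E_\mu q^\mu_y(s,\cdot)-q^\mu_y(s,o).$$

The support $R$ of $d_x$ is the same for all $x\in(0,1)$, and it contains the supports of $d_0$ and $d_1$.

**Proposition 1.** *For all $x,y\in[0,1]$,*

$$D_{f_\mu}(x,y)=\sum_{(s,o)\in R}d_x(s,o)\,\Delta_y(s,o).\tag{2}$$

*For each $(s,o)\in R$ there is a polynomial $c_{s,o}$, positive on $(0,1)$, such that*

$$V(y)-f_\mu(y)\ge-c_{s,o}(y)\,\Delta_y(s,o).\tag{3}$$

Equation (2) is an instance of the performance difference identity (Kakade and Langford 2002). At $x=y$ it gives the termination gradient of Bacon, Harb and Precup (2017).

The signs in (2) depend on $y$ alone. If $\mu$ is optimal at a single $y\in(0,1)$, then (3) makes every term nonnegative, which constrains $f_\mu$ on all of $[0,1]$. Since $f_\mu$ is rational, it is determined by any interval on which it equals $V$. The constraint is therefore a condition on $V$ itself.

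## 4 Terminations as coin flips

An environment cannot see a termination, but it can see a change of action. We build our examples from this signal.

A **machine** has a finite state set, an initial distribution, two transition kernels $A_0,A_1$ and two reward functions $r_0,r_1$. At every step a coin of bias $\beta$ is flipped. On tails the controller must input $b=0$. On heads it may *accept*, and input $b=1$, or *decline*, and input $b=0$. The machine pays $r_b$ and moves by $A_b$.

A machine has two discounted values: the **eager value** $f(\beta)$ of always accepting, and the **optimal value** $W(\beta)\ge f(\beta)$.

**Proposition 2.** *Given $m\ge2$ machines with values $(f_i,W_i)$, there is an MDP with $m$ options in which every $f_i$ is an evaluation curve and the control curve is $\max_iW_i$.*

*Proof.* Take actions $1,\dots,m$, and let option $a$ always play $a$. At $s_0$, action $i$ pays nothing and leads to $(z,i)$, where $z$ is drawn from the initial distribution of machine $i$. At $(z,a)$, action $a'$ inputs $b=\mathbb I\{a'\ne a\}$ to the machine containing $z$. It pays $r_b(z)/\gamma$ and leads to $(z',a')$ with $z'\sim A_b(z,\cdot)$. Input $1$ is available exactly when the current option terminates. ∎

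Machines can be combined in two ways. By randomizing the initial state and scaling rewards, we obtain nonnegative linear combinations of pairs $(f,W)$. By reading one input and then entering machine $0$ or $1$, with rewards divided by $\gamma$, we obtain the **fork**

$$f=(1-\beta)f_0+\beta f_1,\qquad W=(1-\beta)W_0+\beta\max\{W_0,W_1\}.\tag{4}$$

## 5 Analysis

### 5.1 Policy evaluation

For $z\in\mathbb C$ let $\kappa(z)=\gamma(|z|+|1-z|)$. Let $\mathcal F_\gamma$ be the set of real rational functions each of whose poles $z\in\mathbb C$ satisfies one of the following:

- $\kappa(z)>1$;
- $\kappa(z)=1$, the pole is simple, and both $z/|z|$ and $(1-z)/|1-z|$ are roots of unity.

**Theorem 1 (Policy evaluation).** *A function is an evaluation curve if and only if it belongs to $\mathcal F_\gamma$. Two options suffice to realize it.*

### 5.2 Control

Suppose $V$ is the maximum on $[0,1]$ of finitely many functions in $\mathcal F_\gamma$. We call those that equal $V$ on some interval of positive length the **pieces** of $V$. They are determined by $V$, and $V$ is their maximum.

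**Theorem 2 (Control).** *A function $V:[0,1]\to\mathbb R$ is a control curve if and only if it is the maximum of finitely many functions in $\mathcal F_\gamma$ and, for every nonconstant piece $f$ and every $y\in(0,1)$ with $f(y)=V(y)$:*

**(a)** *$f'(y)>0$, and $f(x)>f(y)$ for all $x\in(y,1)$;*

**(b)** *if $f(1)=f(y)$, then $V'(y+)>f'(y)$.*

*A curve with $m$ pieces can be realized with $\max\{m,2\}$ options, each of which repeats one action.*

Condition (a) is a strict form of the interruption theorem (Sutton, Precup and Singh 1999). A policy that is optimal at $y$ may lose value over some range as $\beta$ grows, but it stays above its value at $y$. Condition (b) covers the one exception. The policy may return to that value at $\beta=1$, but then it is overtaken at $y$ with a corner, and not tangentially.

The main content of the theorem is that there are no other obstructions. For each piece $f$ we build a machine with eager value $f$ whose optimal value stays below $V$. Its core estimates $\beta$ twice. The first estimate supplies the non-monotone part of $f$. The second rewards acceptance, and decides how much the first is allowed to matter. Degenerate behavior at $\beta=0$ and $\beta=1$ is removed by an induction on orders of vanishing.

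A curve with a single piece gives the following special case.

**Corollary 1.** *An analytic function on $[0,1]$ is a control curve if and only if it lies in $\mathcal F_\gamma$ and either is constant or has positive derivative on $(0,1)$.*

### 5.3 Learning many terminations

The ellipse also governs how many copies of Q($\beta$) are needed to evaluate a policy at every termination.

**Theorem 3 (Few terminations determine the rest).** *For any $\mu$ and $n\ge1$, polynomial interpolation of $q^\mu_\beta$ at the points $\beta_j=\sin^2(j\pi/2n)$, $0\le j\le n$, has error at most*

$$\frac{8\,r_{\max}}{(1-\gamma)^{3/2}}\Big(1+\sqrt{1-\gamma}\Big)^{-n},$$

*uniformly over states, options and $\beta\in[0,1]$. Conversely, any rule that reconstructs $f_\mu$ from its values at $n$ given terminations has worst-case uniform error at least $\gamma^{4n^2+1}r_{\max}/(2(1-\gamma))$.*

For an error that is a small fixed fraction of $r_{\max}/(1-\gamma)$, the number of terminations required is thus $(1-\gamma)^{-1/2}$ up to a logarithmic factor, whatever the size of the MDP.

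## 6 Examples

**No diminishing returns.** For every $g\in\mathcal F_\gamma$ and all large $c$, the function $g+c\beta$ is a control curve. The expected discounted number of terminations is proportional to $\beta$. So value net of a deliberation cost (Harb et al. 2018) can be any polynomial, with any number of local optima. Likewise, every continuous nondecreasing function is a uniform limit of control curves: take its Bernstein polynomials and add a small slope.

**Saturation has a speed limit.** For $c>0$, the function $\beta/(\beta+c)$ is a control curve exactly when $c\ge(1-\gamma)/(2\gamma)$.

**Arithmetic on the ellipse.** The function $1/(\beta^2-\beta+1/(4\gamma^2))$ is an evaluation curve exactly when $\arccos\gamma$ is a rational multiple of $\pi$.

**Improvement cannot pause.** The strictly increasing polynomial $(2\beta-1)^3$ is not a control curve, since its derivative vanishes at $1/2$.

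**A piece matters where it is not optimal.** The function $\max\{\beta-\beta^2,2\beta^2\}$ has positive one-sided derivatives throughout. It still violates (a), because its first piece falls back to $0$.

**Condition (b) is needed.** Let $f=(\beta-\frac12)(1-\beta)$ and $u=(\beta-\frac12)^+$. Both $f+u$ and $f+u^3$ are maxima of two polynomials and satisfy (a). Only the first is a control curve.

## 7 Related work

Monotonicity in $\beta$ is Theorem 3 of Harutyunyan et al. (2018), and it rests on the same mechanism as the interruption theorem of Sutton, Precup and Singh (1999). We know of no earlier converse to either.

The closest result is that of Lehrer, Solan and Solan (2016). As functions of the discount factor, MDP values are exactly the finite maxima of rational functions whose poles lie outside the unit disk or are simple and at roots of unity. Theorem 1 is the analogue for terminations, and its necessity proof adapts theirs. Conditions (a) and (b), and the construction for Theorem 2, have no counterpart there. Feinberg and He (2026) study differential properties of values in the discount factor.

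Mossel and Peres (2005) characterize the coins that finite automata can simulate from a coin of unknown bias. We borrow their use of Pólya's theorem. Their automata have no discounting and no controller that can turn heads into tails. The invariant polytopes in Appendix B are a standard device of positive realization theory (Benvenuti and Farina 2004).

Our model is a special case of a parametric MDP (Junges et al. 2021), where rationality of fixed-policy values is well known. When options repeat one action, it is the sticky-action model of Machado et al. (2018) with repeat probability $1-\beta$. Theorems 1 and 2 therefore also characterize value as a function of stickiness.

## 8 Discussion

We have determined exactly how the value of a set of options can depend on a common termination probability. Beyond monotonicity, this dependence is limited only by the location of poles and by two conditions on the continuation of optimal pieces.

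**Size of the realization.** Theorem 2 places no bound on the number of states or on the rewards, and our construction may need both to be large. We have not determined which curves occur within a given budget of either.

**State-dependent terminations.** With one probability per state and option, the value becomes a function on a cube. Proposition 1 has a direct analogue there. Our sufficiency proof uses the ordering of the interval, and we leave the multivariate problem open.

## Appendix A. Proof of Proposition 1

Subtracting the Bellman equations at $x$ and $y$ gives

$$q^\mu_x-q^\mu_y=\gamma(x-y)\big(I-\gamma(1-x)\mathcal P^\iota-\gamma x\mathcal P^\mu\big)^{-1}(\mathcal P^\mu-\mathcal P^\iota)\,q^\mu_y .$$

Expanding the inverse gives (2) for $x\ne y$. The case $x=y$ follows by continuity.

For $(s,o)\in R$, choose $t$ such that $\Pr_y(S_t=s,O_{t-1}=o)>0$ for $y\in(0,1)$. Follow $\mu$, except that if $o$ terminates in $s$ at time $t$, select $o$ again. This rule has value

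$$f_\mu(y)-\gamma^t\,y\Pr\nolimits_y(S_t=s,O_{t-1}=o)\,\Delta_y(s,o),$$

which is at most $V(y)$. This is (3). ∎

## Appendix B. Proof of Theorem 1

**Necessity.** By (1), $f_\mu$ is real rational. The matrix $\gamma(1-z)\mathcal P^\iota+\gamma z\mathcal P^\mu$ has $\ell_\infty$ operator norm at most $\kappa(z)$, so

$$\|q^\mu_z\|_\infty\le\frac{r_{\max}}{1-\kappa(z)}\qquad\text{whenever }\kappa(z)<1.\tag{5}$$

Hence there are no poles inside the ellipse. Let $z$ be a pole with $\kappa(z)=1$, and note that $z\ne0,1$. By convexity, $\kappa((1-t)z+t/2)\le1-t(1-\gamma)$ for $t\in[0,1]$. So (5) shows that the pole is simple.

Put $\omega_0=(1-z)/|1-z|$ and $\omega_1=z/|z|$. The matrix inverted in (1) is singular at $z$, so some $v\ne0$ satisfies

$$v_i=\sum_j\gamma|1-z|\,\mathcal P^\iota_{ij}\,\omega_0v_j+\sum_j\gamma|z|\,\mathcal P^\mu_{ij}\,\omega_1v_j .$$

This is a convex combination of the numbers $\omega_bv_j$. If $|v_i|$ is maximal, all those with positive weight equal $v_i$. The finite set of entries of maximal modulus is therefore closed under multiplication by $\omega_0^{-1}$ and $\omega_1^{-1}$. Thus both are roots of unity.

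**Sufficiency.** By Proposition 2, it is enough to show that every $f\in\mathcal F_\gamma$ is the eager value of a machine. Eager values form a real vector space, since rewards can be negated. By (4), this space contains the polynomials. By partial fractions, it remains to realize $\operatorname{Re}\,[c(\beta-z)^{-k}]$ for $c\in\mathbb C$ and each permitted pole $z$ and order $k$.

Suppose real-linear maps $M_0,M_1$ send a polytope $Q$ into itself, with $0$ in the interior of $Q$. Let $v\in Q$ and let $\ell$ be a real-linear functional. Take the vertices of $Q$ as states, with an initial distribution of mean $v$. At a vertex $u$, on input $b$, pay $\ell(u)$ and move to a random vertex of mean $M_bu$. The eager value is

$$\ell\Big(\big(I-\gamma(1-\beta)M_0-\gamma\beta M_1\big)^{-1}v\Big).\tag{6}$$

With $\omega_b$ as above, set $a_b=\omega_b^{-1}/\kappa(z)$. The affine function $L(\beta)=1-\gamma((1-\beta)a_0+\beta a_1)$ vanishes at $z$ but not at $0$. So it is a nonzero multiple of $\beta-z$.

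If $\kappa(z)=1$, let $M_b$ be multiplication by $a_b$ on $\mathbb C$. The $a_b$ are roots of unity and preserve a common regular polygon. Then (6) gives $\operatorname{Re}(c/L)$ for any $c$.

If $\kappa(z)>1$, let $M_b=a_bI+\tau S$ on $\mathbb C^k$, where $S$ is the nilpotent shift. For small $\tau>0$, both maps have Euclidean norm below $1$. They then preserve any polytope close enough to the unit ball. A corner entry of the inverse in (6) is $(\gamma\tau)^{k-1}/L^k$, which gives $\operatorname{Re}(c/L^k)$ for any $c$. ∎

## Appendix C. Proof of Theorem 2: necessity

The curve $V$ is the maximum of the finitely many $f_\mu$ with $\mu$ deterministic, and these lie in $\mathcal F_\gamma$. Let $f=f_\mu$ be nonconstant, and suppose $f(y)=V(y)$ with $y\in(0,1)$.

By (3), $\Delta_y\ge0$ on $R$. It does not vanish on all of $R$, since (2) would then make $f$ constant. Hence $D_f(x,y)>0$ for all $x\in(0,1)$, which gives (a).

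Suppose also that $f(1)=f(y)$. For $z$ slightly larger than $y$,

$$D_f(1,z)=\frac{f(y)-f(z)}{1-z}\le-\tfrac12f'(y)(z-y).$$

The weights $d_1$ have finite total mass. So by (2), some $(s,o)\in R$ has $\Delta_z(s,o)\le-c(z-y)$, with $c>0$ independent of $z$. Since $R$ is finite, (3) gives $V(z)-f(z)\ge c'(z-y)$ for some $c'>0$. This is (b). ∎

## Appendix D. Proof of Theorem 2: sufficiency

### D.1 Curves with positive derivative

Call a function **pure** if it is both the eager and the optimal value of one machine. Constants are pure, and so are sums of pure functions.

**Lemma 1.** *If $f\in\mathcal F_\gamma$ and $f'>0$ on $[0,1]$, then $f$ is pure.*

*Proof.* First let $f$ be a polynomial. Pólya's theorem says that a polynomial positive on $[0,1]$ has positive coefficients in the Bernstein basis of every large degree. Applying it to $f'$ gives $f=\sum_kc_kb_{N,k}$ with $c_0<\dots<c_N$. Read $N$ inputs and pay the discounted amount $c_k$ if $k$ of them are ones. Accepting is always optimal, so $f$ is pure.

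In general, take a machine with eager value $f$ from Appendix B, with rewards bounded by $B$. Then $f=\sum_t\gamma^te_t$, where the expected reward $e_t$ is a polynomial with $|e_t'|\le2B(t+1)$ on $[0,1]$.

Let $K=2B/(1-\gamma)$, and add a clock that stops at $N$. On input $b$ at step $t$, pay $K\gamma^{N-t}b$ if $t<N$, and $r_b+Kb$ otherwise. Given eager play afterwards, accepting at step $t$ earns a discounted bonus $K\gamma^{\max(t,N)}$. It changes the remaining discounted reward by at most the same amount. No one-step deviation from eager play is profitable, so eager play is optimal. Hence

$$g_N=\sum_{t\ge N}\gamma^te_t+K\gamma^N\Big(N+\frac1{1-\gamma}\Big)\beta$$

is pure. As $N\to\infty$, $g_N'\to0$ uniformly. For large $N$, then, $f-g_N$ is a polynomial with positive derivative, and $f=g_N+(f-g_N)$ is pure. ∎

### D.2 Estimating the termination twice

We temporarily allow functions outside $\mathcal F_\gamma$. A **tree** is a finite binary tree whose leaves $\ell$ carry analytic labels $\varphi_\ell$. Each label is either constant or has positive derivative on $[0,1]$. The values $(f,W)$ of a tree are computed by (4), starting from $f=W=\varphi_\ell$ at the leaves.

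A **strategy** $\sigma$ is the set of internal nodes at which the controller accepts. Its value $f_\sigma$ is the expected label of the leaf reached, and $W=\max_\sigma f_\sigma$.

**Lemma 2.** *Let $f$ be analytic, let $K\subseteq[0,1]$ be compact with $D_f>0$ on $[0,1]\times K$, and let $\eta>0$. There is a tree with eager value $f$ such that $W=f$ on $K$ and $W\le\bar f+\eta$ on $[0,1]$.*

*Proof.* For small $\delta>0$, put $J=[-\delta,1+\delta]$ and $h(x)=f(x)-2\delta x$. Let $K_\delta$ be the closed $\delta$-neighborhood of $K$, and define

$$m(y)=\min_{x\in J,\ x\ge y}h(x),\qquad M(y)=\max_{x\in J,\ x\le y}h(x).$$

Fix $\delta$ so small that $D_h>0$ on $J\times K_\delta$ and $M+2\delta\le\bar f+\eta/2$ on $[0,1]$.

Let $C(x,y)$ be $h(x)$ clipped to the interval $[m(y),M(y)]$. Then $C$ is continuous and nondecreasing in $y$, and $C(x,x)=h(x)$. For $y\in K_\delta$ we have $m(y)=M(y)=h(y)$, so $C(x,y)=h(y)$.

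Let $C_\rho$ and $h_\rho$ be mollifications at scale $\rho<\delta/2$, using a product kernel for $C$. Take a smooth $\chi$ that is $0$ on $K$ and $1$ outside $K_{\delta/3}$. On $[0,1]^2$ set

$$\Phi(x,y)=C_\rho(x,y)+\chi(y)\big(h(x)-C_\rho(x,x)\big)+\delta(x+y).$$

As $\rho\to0$, $C_\rho\to C$ uniformly. Also $C_\rho$ is nondecreasing in $y$, and it equals $h_\rho(y)$ for $y\in K_{\delta/2}$. Therefore:

1. $\partial_y\Phi\ge\delta-o(1)$ everywhere;
2. $\partial_x\Phi=\delta$ on $[0,1]\times K$;
3. $\Phi(x,y)\le\bar f(y)+\eta/2+o(1)$;
4. $f(y)-\Phi(y,y)=(1-\chi(y))(h(y)-h_\rho(y))$ tends to $0$ in $C^1$.

Take $\rho$ small, and replace $\Phi$ by a polynomial close to it in $C^1$. The four properties then hold up to arbitrarily small errors. Define

$$e_N(y)=f(y)-\sum_{k=0}^Nb_{N,k}(y)\,\Phi(k/N,y),\qquad \varphi_k(y)=\Phi(k/N,y)+e_N(y).$$

The Bernstein polynomials of a monomial converge to it in $C^1$. So $e_N\to f-\Phi(y,y)$ in $C^1$, and $e_N$ is small for large $N$. It follows that $\varphi_k'>0$, that $\varphi_k\le\bar f+\eta$, and that $\varphi_0<\dots<\varphi_N$ on $K$.

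Take the complete tree of depth $N$, with label $\varphi_k$ on each leaf reached by $k$ ones. Its eager value is $\sum_kb_{N,k}\varphi_k=f$. On $K$, accepting is always optimal. Everywhere, $W\le\max_k\varphi_k\le\bar f+\eta$. ∎

### D.3 The endpoints

Let $f$ be analytic and nonconstant, and let $U$ be piecewise analytic. A **contact** is a point of $[0,1]$ where $f=U$. We call $(f,U)$ **admissible** if the following hold.

- **(H1)** $f(x)\le U(y)$ whenever $x\le y$, and equality forces $U\equiv f(x)$ on $[x,y]$.
- **(H2)** The contacts include an interval, and (a) and (b) hold at every contact in $(0,1)$, with $U$ in place of $V$.

**Lemma 3.** *If $(f,U)$ is admissible, some tree has eager value $f$ and $W\le U$.*

*Proof.* We start with some consequences of admissibility.

Equality in (H1) with $x<y$ forces $x=0$. Indeed, $x$ is then a contact, and if it were interior, $f'(x)>0$ would prevent $U$ from being constant to its right.

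Call an interior contact $y_1$ a **tie** if $f(y_1)=f(1)$. By (a), $f>f(1)$ on $(y_1,1)$, whereas every interior contact has $f\le f(1)$. By the previous paragraph, $U(1)>f(y_1)$. So there are no contacts in $(y_1,1]$, and there is at most one tie.

Two interior contacts $y<y'$ give $f(0)\le f(y)<f(y')\le f(1)$. Increasing affine maps commute with (4), so we may assume $f(0)=0$ and $f(1)=1$.

Writing $\operatorname{ord}$ for the order of vanishing, define the **defects**

$$n_0=\begin{cases}\operatorname{ord}_0f-1&\text{if }U=f\text{ near }0,\\ \operatorname{ord}_0(U-f)&\text{otherwise,}\end{cases}\qquad n_1=\begin{cases}\operatorname{ord}_1(1-f)&\text{if there is a tie},\\ \operatorname{ord}_1(1-f)-1&\text{if }1\text{ is a contact},\\ 0&\text{otherwise.}\end{cases}$$

We use induction on $n_0+n_1$.

**Base case: $n_0=n_1=0$.** There is no tie, and $f'\ne0$ at any endpoint contact. If $0$ is a contact, then $U=f$ near $0$. Equality in (H1) therefore requires $x=y$, and so $\bar f<U$ away from the contacts.

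Let $y$ be a contact. For $x<y$, we have $f(x)<f(y)$ by (H1). For $x>y$, we have $f(x)>f(y)$ by (a) and the absence of a tie; when $y=0$, we pass through a nearby interior contact. It follows that $D_f(\cdot,y)>0$ on $[0,1]$.

By compactness, $D_f>0$ on $[0,1]\times K$ for some compact neighborhood $K$ of the contact set in $[0,1]$. Outside $K$, $U-\bar f\ge\eta$ for some $\eta>0$. Lemma 2 gives the tree.

**Inductive step.** If $n_0>0$, then $U(0)=0$ and $U\ge0$. If $n_1>0$, then $f\le1$ except beyond a tie, and for some constant $c$,

$$\frac{(f-1)^+}{1-\beta}\le c\,(U-f).\tag{7}$$

This follows from (b) near the tie, and from $U>f$ on the rest of $(y_1,1]$.

For small $\varepsilon>0$, we build the tree out of trees for one or two perturbed pairs, called *children*. A child $(f_L,U_L)$ lowers $n_0$, and a child $(f_R,U_R)$ lowers $n_1$. We first give the constructions, and then check that the induction applies to the children. Values at the endpoints are defined by continuity.

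*Case 1: $n_0>0$ and $n_1>0$.* Put $h=\varepsilon f(1-f)$ and $H=\varepsilon U(1-f)^+$, and let

$$f_L=f+\frac h\beta,\quad U_L=U+\frac H\beta,\qquad f_R=f-\frac h{1-\beta},\quad U_R=U-\frac H{1-\beta}.$$

Fork to $R$ on input $0$ and to $L$ on input $1$. The eager value is $f$. Since $U_R\le U_L$, we get $W\le(1-\beta)U_R+\beta U_L=U$.

*Case 2: $n_0>0$ and $n_1=0$.* Put

$$\theta=\beta\sum_{t<N}\big((1-\varepsilon)(1-\beta)\big)^t\le1,\qquad f_L=f/\theta,\qquad U_L=U/\theta.$$

Write $1/\theta=1+\varepsilon w/\beta$. For fixed $\varepsilon$, $w\to1-\beta$ in $C^2$ as $N\to\infty$. Choose $N=N(\varepsilon)$ so that this also holds as $\varepsilon\to0$.

Wait up to $N$ steps for an input $1$. If it comes at step $t\in\{0,\dots,N-1\}$, enter the child's tree with labels multiplied by $(1-\varepsilon)^t$. Otherwise stop at the label $0$. The eager value is $\theta f_L=f$, and $W=\theta\,W_L^+\le U$.

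*Case 3: $n_0=0$ and $n_1>0$.* Put

$$\theta=(1-\beta)\sum_{t<N}\big((1-\varepsilon)\beta\big)^t\le1,\qquad f_R=1-\frac{1-f}\theta,\qquad U_R=U-\Big(\frac1\theta-1\Big)(1-f)^+.$$

Write $1/\theta=1+\varepsilon w/(1-\beta)$, and choose $N(\varepsilon)$ so that $w\to\beta$ in $C^2$.

Wait up to $N$ steps for an input $0$. If it comes at step $t$, enter the child's tree with each label $\varphi$ replaced by $1-(1-\varepsilon)^t(1-\varphi)$. Otherwise stop at the label $1$. The eager value is $1-\theta(1-f_R)=f$.

Where $W_R>1$, it is best to input $0$ at once, so $W=W_R\le U$. Elsewhere, $W=1-\theta(1-W_R)\le1$. This is at most $U$, because $\theta(1-U_R)\ge1-U$ wherever $U<1$.

**Properties of the children.** Let $(\tilde f,\tilde U)$ be any child. The following hold for small $\varepsilon$.

- **(P1)** $\tilde f$ is analytic and tends to $f$ in $C^1$. $\tilde U$ is piecewise analytic and tends to $U$ uniformly. Moreover $\tilde U-\tilde f\ge\frac12(U-f)$, and the interior contacts are unchanged.
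- **(P2)** If $n_0>0$, then $\tilde f$ and $\tilde U$ have the signs of $f$ and $U$ on $(0,1]$. Also $\tilde f'$ has the sign of $f'$ on an interval $(0,\delta]$ independent of $\varepsilon$.
- **(P3)** If $n_1>0$, then $1-\tilde f$ has the sign of $1-f$ on $(0,1)$. Also $\tilde f'$ has the sign of $f'$ on an interval $[1-\delta,1)$ independent of $\varepsilon$.

For (P1), every division by $\beta$ or $1-\beta$ acts on a function that vanishes at that endpoint. In Case 2, and wherever $f\le1$ in the other cases, $\tilde U-\tilde f$ is $U-f$ times a factor of at least $1-O(\varepsilon)$. This covers all interior contacts. At the remaining points the loss is $O(\varepsilon)(f-1)/(1-\beta)$, and (7) applies.

For (P2) and (P3), note that in all cases

$$f_L=f\cdot\frac{\beta+\varepsilon w}{\beta},\qquad 1-f_R=(1-f)\cdot\frac{1-\beta+\varepsilon w}{1-\beta}.\tag{8}$$

In Case 1, $w=1-f$ for $L$ and $w=f$ for $R$. In every case $w$ is bounded in $C^2$, and its value at the relevant endpoint tends to $1$. In Case 1 we also have

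$$f_R=f\cdot\Big(1-\varepsilon\frac{1-f}{1-\beta}\Big),\qquad 1-f_L=(1-f)\Big(1-\varepsilon\frac f\beta\Big).\tag{9}$$

The factors are positive on $(0,1)$, and the claims about signs of values follow from these formulas and the definitions. For the derivatives, let $a=\operatorname{ord}_0f$. Near $0$, uniformly in $\varepsilon$,

$$\frac{f_L'}{f_L}=\frac{a-1}\beta+\frac{1+\varepsilon w'}{\beta+\varepsilon w}+O(1).$$

Both $f'/f$ and, in Case 1, $f_R'/f_R$ equal $a/\beta+O(1)$. All three are positive on a fixed $(0,\delta]$ once $\varepsilon$ is small. The same computation for $1-f$ near $1$ gives (P3).

**The children are admissible.** Call a contact of $(f,U)$ *rising* if $f$ is strictly increasing near it. Every contact is rising, except possibly $0$. Each rising contact has a neighborhood, independent of $\varepsilon$, on which $\tilde f'>0$ except possibly at $0$ or $1$. This follows from (P1) if $f'>0$ at the contact. Otherwise the contact is an endpoint with positive defect, and (P2) or (P3) applies.

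We check (H1). On the triangle $x\le y$, the function $U(y)-f(x)$ vanishes only at pairs $(y,y)$ with $y$ a contact and, if $0$ is a non-rising contact, possibly at pairs $(0,y)$.

- Near a rising contact, $\tilde f(x)<\tilde f(y)\le\tilde U(y)$ for $x<y$.
- If $0$ is a non-rising contact, then $f<0$ on some $(0,\delta]$, and $n_0>0$. By (P2), $\tilde f(x)\le0\le\tilde U(y)$ for all $x\le\delta$. Equality with $x<y$ requires $x=0$ and $U(y)=0$. Then $U$, and hence $\tilde U$, vanishes on $[0,y]$.
- On the rest of the triangle, strict inequality persists by compactness.

We check (H2). Let $y_1$ be the tie, or $1$ if there is none. Let $K$ be the closure of the set of interior contacts. All points of $K$ are rising, since $0\in K$ implies $U=f$ near $0$. So $\tilde f'>0$ at all interior contacts.

On the compact set $\{(y,x):y\in K,\ y\le x\le y_1\}$, we have $f(x)>f(y)$ off the diagonal. The same holds for $\tilde f$, by monotonicity near the diagonal and compactness away from it. If there is a tie, (P3) gives $\tilde f>1=\tilde f(y_1)$ on $(y_1,1)$. This proves (a), and shows that the child has no new tie. Condition (b) follows from $\tilde U-\tilde f\ge\frac12(U-f)$.

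**The total defect decreases.** A child has no new contacts or ties.

For $L$, both $f$ and $U-f$ are multiplied near $0$ by a factor with a simple pole. So $n_0$ drops by one.

For $R$, (8) lowers the order of $1-f$ at $1$ by one. If that order was at least two, $n_1$ drops. If it was one, there was a tie, and now $\tilde f(1)\ne1=\tilde f(y_1)$. So $n_1$ becomes $0$.

The defect at the other end does not increase. In Case 1, the functions that determine it are multiplied by the positive analytic factors in (9). In Case 2, a contact at $1$ keeps its nonzero derivative. In Case 3, a contact at $0$ keeps its nonzero derivative, and $U-f$ is unchanged near $0$. This completes the induction. ∎

### D.4 From trees to machines

Let $V$ satisfy the conditions of Theorem 2. By (a), $V$ is nondecreasing. By Proposition 2, it is enough to find, for each piece $f$, a machine with eager value $f$ and $W\le V$. This is trivial for a constant piece, so let $f$ be nonconstant.

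Put $U=(V+\bar f)/2$. It is piecewise analytic, and $f\le\bar f\le U\le V$. The contacts of $(f,U)$ are the points where $f=V$, and $U-f\ge\frac12(V-f)$. Hence (H2) holds. For $x\le y$ we have $f(x)\le\bar f(y)\le U(y)$. Equality gives $V(y)=f(x)$, and then $\bar f=U=V=f(x)$ on $[x,y]$. Hence (H1) holds.

By Lemma 3, there is a tree with eager value $f$ and $W\le U$. Choose one with the fewest nodes. If all its labels are constant, it is already a machine. Otherwise, let $\Sigma$ be the set of non-eager strategies that can reach a nonconstant leaf.

*Claim. For $\sigma\in\Sigma$, the function $V-f_\sigma\ge0$ has finitely many zeros.*

Suppose not. Then it vanishes on an interval $I\subset(0,1)$, and there $f_\sigma=W=V=\bar f$. After shrinking $I$, either $\bar f$ is constant on $I$, or $\bar f=f$ on $I$.

In the first case, take $y<y'$ in $I$. At bias $y'$, the controller can reproduce the leaf distribution that $\sigma$ has at bias $y$, by ignoring each head with probability $1-y/y'$. Nonconstant labels are strictly increasing. So $W(y')>W(y)$, a contradiction.

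In the second case, both $\sigma$ and the eager strategy are optimal on $I$. The eager strategy reaches every node, so it is optimal from every node. Consider a topmost node at which $\sigma$ declines. Both strategies reach it, so its two children have equal eager values on $I$, and hence everywhere. Replacing this node by its $0$-child preserves $f$ and does not increase $W$. This contradicts minimality, and proves the claim.

The zeros in the claim have finite one-sided orders. So there is a nonzero polynomial $Z$, with all its roots in $[0,1]$, such that

$$|Z|\le V-f_\sigma\quad\text{on }[0,1],\qquad\text{for all }\sigma\in\Sigma.$$

The probability $P_\ell$ that eager play reaches leaf $\ell$ has the form $\beta^i(1-\beta)^j$. We may therefore take $Z$ to be divisible by every $P_\ell$.

Fix a nonconstant leaf $\ell_0$. For every other nonconstant leaf, Hermite interpolation gives $\varphi_\ell=p_\ell+Z^2u_\ell$, with $p_\ell$ a polynomial and $u_\ell$ analytic. Choose polynomials $\hat u_\ell$ close to $u_\ell$ in $C^1$, and relabel:

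$$\hat\varphi_\ell=p_\ell+Z^2\hat u_\ell,\qquad \hat\varphi_{\ell_0}=\varphi_{\ell_0}+\frac{Z^2}{P_{\ell_0}}\sum_{\ell}P_\ell\,(u_\ell-\hat u_\ell).$$

The sum runs over the other nonconstant leaves, and constant labels are kept. The eager value is still $f$.

Each label has changed by $Z$ times a function that is as small as we like in $C^1$. Thus the nonconstant labels keep positive derivatives, and each $f_\sigma$ changes by at most $|Z|$. Strategies in $\Sigma$ stay below $V$, and all other strategies keep their values. So $W\le V$ still holds.

Every label except $\hat\varphi_{\ell_0}$ is now a polynomial. The remaining label is analytic on $[0,1]$ and equals $(f-\text{a polynomial})/P_{\ell_0}$. It therefore has the same poles as $f$, with the same orders, and lies in $\mathcal F_\gamma$. By Lemma 1, every label is pure. Joining the corresponding machines by forks gives the required machine. ∎

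## Appendix E. Proof of Theorem 3

We use Theorem 8.2 of Trefethen (2013). If a function is analytic and bounded by $M$ in the ellipse $|w-1|+|w+1|<\rho+\rho^{-1}$, with $\rho>1$, then its interpolant at the points $\cos(j\pi/n)$ has error at most $4M\rho^{-n}/(\rho-1)$ on $[-1,1]$.

Take $w=1-2\beta$ and $\rho=(1+\sqrt{1-\gamma})/\sqrt\gamma$. The ellipse becomes $\kappa(\beta)<\sqrt\gamma$. By (5), we may take $M=r_{\max}/(1-\sqrt\gamma)\le2r_{\max}/(1-\gamma)$. Since $\rho\ge1+\sqrt{1-\gamma}$, the upper bound follows.

For the lower bound, let $N=4n^2$ and $c\in[-1,1]^{n+1}$. In the MDP of Proposition 2, count the number $X$ of ones among the first $N$ inputs. From time $N+1$ on, pay $r_{\max}c_J$ per step, where $J$ is the integer nearest to $nX/N$, with ties rounded down. The eager policy has evaluation curve

$$f_c(\beta)=\frac{\gamma^{N+1}r_{\max}}{1-\gamma}\,\mathbb E_\beta[c_J].$$

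This is linear in $c$. Given $n$ terminations, some $c$ with $\|c\|_\infty=1$ makes $f_c$ vanish at all of them. Let $|c_j|=1$. At $\beta=j/n$, Chebyshev's inequality gives $\Pr(J\ne j)\le n^2/N=1/4$, so $|\mathbb E_\beta[c_J]|\ge1/2$. The curves $f_c$ and $f_{-c}=-f_c$ produce the same observations. Any rule therefore has error at least $\gamma^{N+1}r_{\max}/(2(1-\gamma))$ on one of them. ∎
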